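# A Short Proof of Strict Propriety for Finite Dimensional Matching by Testing at Generic Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite Dimensional Matching (FDM) trains neural stochastic differential equations by scoring the joint law of a process at two random times. It rests on a theorem of Zhang, Viktorov, Jung and Pitler: averaging a strictly proper two-time score gives a strictly proper score for continuous Markov processes. Their proof extends equality of two-time laws from almost every pair of times to every pair, disintegrates these laws into transition kernels, and multiplies the kernels. In this paper, we give a proof that needs neither the intermediate extension nor the kernels. Almost every tuple of times already avoids the exceptional pairs. At such a tuple, a product of test functions reduces to a single factor, which is the same for both processes. Continuity of a real-valued function then finishes the proof. The argument covers the full theorem, including its weighted and càdlàg versions, and works on any metrizable state space.

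## 1 Introduction

A neural stochastic differential equation (Neural SDE) is a generative model for paths whose drift and diffusion are neural networks. Fitting one requires an objective that distinguishes laws on path space. Adversarial objectives (Kidger et al., 2021) and signature kernel scores (Issa et al., 2023) do this by examining whole paths.

Zhang et al. (2025) showed that two observations per path suffice for continuous Markov processes. Their main theorem states that a strictly proper scoring rule for pairs of states stays strictly proper, as a rule for path laws, after averaging over the two observation times.

A tie in the averaged score shows directly that the two-time laws agree at *almost every* pair of times. The original proof then treats the exceptional pairs by a recursive approximation and convergence in distribution. This prepares the ground for a lemma that requires agreement at *every* pair, and the lemma relies in turn on the disintegration theorem and the product formula for Markov kernels.

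In this paper, we use the Markov property first and continuity last. The exceptional pairs can then be left alone, and the only limit in time is a limit of real numbers. We contribute the following:

- We prove the theorem of Zhang et al. in three short steps, without regular conditional distributions, kernel products, or convergence in distribution.
- The same steps give their extensions to nonuniform sampling and càdlàg paths, and do not need the state space to be complete or separable.
- We note that short time lags suffice, and show that the integrability implicit in the original proof cannot be omitted.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the theorem and explains the idea, Section 5 gives the two complements, and Section 6 concludes. The complete proof is in Appendix A.

## 2 Related Work

We first discuss scores built from marginals, and then arguments that identify the law of a Markov process.

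### 2.1 Scoring Rules

Gneiting & Raftery (2007) give the general theory of proper scoring rules. It is well known that sums and averages of proper scores of marginals are proper; see the composite scores of Dawid & Musio (2014) and the aggregation framework of Pic et al. (2025). The issue is therefore strictness. Pacchiardi et al. (2024) obtain it for sums of conditional scores in discrete time, under a Markov assumption. The continuous-time theorem is due to Zhang et al. (2025), and we know of no published proof other than theirs. Our first step, an application of Fubini's theorem, is the same as theirs.

### 2.2 Markov Processes

Table 1 compares the remaining parts of the two proofs.

**Table 1:** The two proofs after Fubini's theorem has been applied. Numbered results are those that Zhang et al. cite from Kallenberg (2021).

| | Zhang et al. (2025) | This paper |
|---|---|---|
| Exceptional pairs of times | Approximated by recursively chosen pairs | Avoided |
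| Markov property | Disintegration (Theorem 8.5) and kernel products (Proposition 11.2) | One conditional expectation per factor |
| Path continuity | Convergence in distribution (Lemmas 5.2 and 5.7) | Continuity of a real-valued function |
| Laws that must be identified | All two-time laws, then the path law | The path law |
| State space | Polish | Metrizable |

Our ingredients are classical, and the simplification comes from how they are combined. Removing the last factor of a product by conditioning is the textbook computation behind the product formula for Markov processes (Ethier & Kurtz, 1986, Chapter 4; Kallenberg, 2021, Chapter 11). We perform it for two processes at once and one test function at a time, so no kernel is needed. The use of finite-dimensional distributions at almost all times is familiar from Meyer & Zheng (1984).

For finite Markov chains, Daskalakis & Pan (2017, Corollary 2.2) bound the squared Hellinger distance between two laws in terms of their initial and consecutive-pair marginals. Ding et al. (2021) treat other divergences for laws with densities. These bounds are quantitative relatives of our second step, and we do not use them.

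## 3 Preliminaries

This section collects the definitions on which the proof depends.

**Background and Notations.** Let $\mathcal E$ be a metrizable space with its Borel $\sigma$-algebra, and give $\mathcal E\times\mathcal E$ the product $\sigma$-algebra. Fix $T>0$. The law $\mathbb P_X$ of an $\mathcal E$-valued process $X$ is defined on the $\sigma$-algebra generated by the coordinate maps of its path space. For continuous paths in a Polish space, this is the usual Borel $\sigma$-algebra. We write $P^X_{u,v}$ for the law of $(X_u,X_v)$.

**Conditional Expectation.** For a bounded Borel function $f:\mathcal E\to\mathbb R$, the conditional expectation $\mathbb E[f(X_v)\mid X_u]$ has the form $g(X_u)$ with $g$ bounded and Borel. By definition, such a $g$ represents it exactly when

$$
\mathbb E\big[\mathbf 1_A(X_u)\,\big(f(X_v)-g(X_u)\big)\big]=0\quad\text{for every Borel set }A\subseteq\mathcal E. \tag{1}
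$$

Condition (1) depends on $X$ only through $P^X_{u,v}$.

**Markov Process.** A process $X$ adapted to a filtration $(\mathcal F_t)$ is Markov if, whenever $u\le v$, the state $X_v$ and the $\sigma$-algebra $\mathcal F_u$ are conditionally independent given $X_u$. Equivalently,

$$
\mathbb E[f(X_v)\mid\mathcal F_u]=\mathbb E[f(X_v)\mid X_u]\quad\text{for all bounded Borel }f. \tag{2}
$$

Time homogeneity is not assumed. Different processes may have different probability spaces and filtrations.

**Scoring Rules.** A scoring rule on $\mathcal E\times\mathcal E$ assigns a reward $s(P,z)\in\mathbb R$ to a forecast distribution $P$ and an outcome $z$. Its expected value under $Q$ is $S(P,Q)=\int s(P,z)\,Q(dz)$, which we assume exists and is less than $+\infty$. The rule is *proper* if $S(P,Q)\le S(Q,Q)$ for all $P,Q$. It is *strictly proper* if, in addition, equality forces $P=Q$.

## 4 Matching at Generic Times

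We now state the theorem and describe how the proof works.

### 4.1 Scoring Rule for Markov Process

Let $X,Y$ be continuous $\mathcal E$-valued processes on $[0,T]$, and let $U$ be the uniform distribution on $[0,T]^2$.

**Definition 1** (Zhang et al., 2025). *The averaged score and its expected value are*

$$
\bar s(\mathbb P_X,y)=\int s\big(P^X_{u,v},(y_u,y_v)\big)\,U(du,dv),\qquad
\bar S(\mathbb P_X,\mathbb P_Y)=\int\bar s(\mathbb P_X,y)\,\mathbb P_Y(dy).
$$

**Integrability convention.** The two expected scores being compared, $\bar S(\mathbb P_X,\mathbb P_Y)$ and $\bar S(\mathbb P_Y,\mathbb P_Y)$, are understood to have jointly measurable, integrable integrands in $(u,v,y)$. The original proof relies on this tacitly when it exchanges and compares the integrals, and Section 5.2 shows that it cannot be omitted. One may also allow $\bar S(\mathbb P_X,\mathbb P_Y)=-\infty$ with $\bar S(\mathbb P_Y,\mathbb P_Y)$ finite, in which case there is nothing to prove.

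**Theorem 2** (Zhang et al., 2025). *Let $\mathcal E$ be Polish and let $s$ be strictly proper on $\mathcal E\times\mathcal E$. Any two continuous $\mathcal E$-valued Markov processes $X,Y$ on $[0,T]$ satisfy*

$$
\bar S(\mathbb P_X,\mathbb P_Y)\le\bar S(\mathbb P_Y,\mathbb P_Y),
$$

*and equality implies $\mathbb P_X=\mathbb P_Y$.*

Appendix A proves this for metrizable $\mathcal E$ and nonuniform sampling, which costs no extra work.

For an example, take $\mathcal E=\mathbb R^d$ and the Gaussian kernel $k(z,z')=e^{-\|z-z'\|^2}$ on $\mathbb R^{2d}$. With the sign chosen so that larger scores are better, the kernel score is

$$
s_0(P,z)=\int k(w,z)\,P(dw)-\frac12\iint k(w,w')\,P(dw)\,P(dw'). \tag{3}
$$

Its gap $S(Q,Q)-S(P,Q)$ is half the squared maximum mean discrepancy, which for the Gaussian kernel vanishes only when $P=Q$ (Sriperumbudur et al., 2010). The integrand in Definition 1 is bounded, continuous in $(u,v)$, and measurable in $y$, so the integrability convention holds automatically.

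### 4.2 Proof Strategy

Call $t_1<\dots<t_n$ *generic* if $X$ and $Y$ have the same two-time law at each consecutive pair $(t_i,t_{i+1})$. When the expected scores tie, almost every increasing tuple is generic.

At a generic tuple, consider the mean of $f_1(x_{t_1})\cdots f_n(x_{t_n})$ under each law. Conditioning absorbs the last factor into the one before it, and by (1) it does so in the same way for both processes. Repeating this leaves one factor, so the two means agree. For continuous $f_i$ the means are continuous in the times, so they agree at all tuples. These means determine the law.

## 5 Theoretical Properties

Here we examine two hypotheses of Theorem 2, the sampling distribution and integrability. The proofs are in Appendices B and C.

### 5.1 Short Time Lags

Only consecutive times enter the argument, so distant pairs need not be sampled.

**Theorem 3.** *Let $\delta>0$. Theorem 2 remains true if $U$ is replaced throughout by the uniform distribution on $\{(u,v)\in[0,T]^2:0<v-u<\delta\}$.*

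### 5.2 Integrability

Finiteness of $S$ does not imply finiteness of $\bar S$, and infinite scores can tie.

**Theorem 4.** *There are a strictly proper rule on $\mathbb R^2$, with $S(P,Q)$ finite for all $P,Q$, and continuous real-valued Markov processes $X,Y$ on $[0,1]$, such that $\mathbb P_X\ne\mathbb P_Y$ and*

$$
\bar S(\mathbb P_X,\mathbb P_Y)=\bar S(\mathbb P_Y,\mathbb P_Y)=+\infty.
$$

Thus any proof of Theorem 2 needs a finiteness convention of the kind stated in Section 4.1.

## 6 Conclusion, Limitations, and Future Work

Strict propriety of the FDM score follows from Fubini's theorem, repeated conditioning at generic times, and bounded convergence. Transition kernels and the Polish assumption are unnecessary. Like the original proof, ours uses the Markov property of both processes and is purely qualitative. It would be useful to find conditions under which a small score gap bounds a distance between path laws, as the inequalities of Daskalakis & Pan (2017) and Ding et al. (2021) do for several divergences in discrete time.

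## A Proof of Theorem 2

We use the standard fact that products of continuous test functions determine a law. It holds for arbitrary processes, and we include its proof for completeness.

**Lemma 5.** *Two $\mathcal E$-valued processes $X,Y$ on an interval of positive length have the same law if*

$$
\mathbb E\prod_{i=1}^n f_i(X_{t_i})=\mathbb E\prod_{i=1}^n f_i(Y_{t_i}) \tag{4}
$$

*for all $n\ge2$, all $t_1<\dots<t_n$, and all bounded continuous $f_1,\dots,f_n$.*

*Proof.* The indicator of a nonempty closed set $C$ is the bounded pointwise limit of $e^{-m\operatorname{dist}(\cdot,C)}$ as $m\to\infty$. Hence the laws agree on the sets $\{x:x_{t_1}\in C_1,\dots,x_{t_n}\in C_n\}$ with all $C_i$ closed. These sets form a generating $\pi$-system, so the laws are equal. ∎

For a $\sigma$-finite Borel measure $\nu$ on $[0,T]^2$, define $\bar S_\nu$ by replacing $U$ with $\nu$ in Definition 1, with the same integrability convention. The next statement includes the weighted theorem of Zhang et al., in which $\mathcal E$ is Polish and $\nu$ has an almost everywhere positive density.

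**Theorem 6.** *Let $\mathcal E$ be metrizable, let $s$ be strictly proper on $\mathcal E\times\mathcal E$, and suppose that every $\nu$-null set is Lebesgue null. Any two continuous $\mathcal E$-valued Markov processes $X,Y$ on $[0,T]$ satisfy $\bar S_\nu(\mathbb P_X,\mathbb P_Y)\le\bar S_\nu(\mathbb P_Y,\mathbb P_Y)$, and equality implies $\mathbb P_X=\mathbb P_Y$.*

*Proof.* **Step 1: compare the scores.** By Fubini's theorem,

$$
\bar S_\nu(\mathbb P_Y,\mathbb P_Y)-\bar S_\nu(\mathbb P_X,\mathbb P_Y)
=\int\Big[S(P^Y_{u,v},P^Y_{u,v})-S(P^X_{u,v},P^Y_{u,v})\Big]\,\nu(du,dv).
$$

The integrand is nonnegative, which proves the inequality. Suppose the integral is zero. Strict propriety then gives $P^X_{u,v}=P^Y_{u,v}$ outside a $\nu$-null, hence Lebesgue null, set $N$.

**Step 2: prove (4) at almost every tuple.** Fix $n\ge2$ and bounded Borel functions $f_1,\dots,f_n$. Take $t_1<\dots<t_n$ such that no pair $(t_i,t_{i+1})$ lies in $N$. This excludes only the $n-1$ null sets $[0,T]^{i-1}\times N\times[0,T]^{n-i-1}$.

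Choose a bounded Borel $g$ with $g(X_{t_{n-1}})=\mathbb E[f_n(X_{t_n})\mid X_{t_{n-1}}]$. The two-time laws agree at $(t_{n-1},t_n)$, so by (1) the same $g$ works for $Y$. The Markov property (2) now gives, for both $Z=X$ and $Z=Y$,

$$
\mathbb E\prod_{i=1}^n f_i(Z_{t_i})
=\mathbb E\Big[(f_{n-1}g)(Z_{t_{n-1}})\prod_{i=1}^{n-2}f_i(Z_{t_i})\Big].
$$

The right side is a product of the same kind with one factor fewer. After $n-1$ such reductions, the two sides of (4) become $\mathbb E\,h(X_{t_1})$ and $\mathbb E\,h(Y_{t_1})$ for a single bounded Borel function $h$. These are equal because $(t_1,t_2)\notin N$.

**Step 3: use continuity.** If the $f_i$ are also continuous, both sides of (4) are continuous in $(t_1,\dots,t_n)$ by bounded convergence. They agree at almost every increasing tuple, hence on a dense set of increasing tuples, hence at all of them. Lemma 5 gives $\mathbb P_X=\mathbb P_Y$. ∎

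*Proof of Theorem 2.* Take $\nu=U$ in Theorem 6. ∎

## B Proof for Short Time Lags

*Proof of Theorem 3.* Step 1 gives the inequality. In the case of equality, it also gives $P^X_{u,v}=P^Y_{u,v}$ for almost every pair with $0<v-u<\delta$.

The tuples whose consecutive gaps all lie in $(0,\delta)$ form a relatively open subset of $[0,T]^n$. Step 2 proves (4) almost everywhere on this set, and Step 3 extends it to the whole set for bounded continuous $f_i$. Any increasing tuple can be refined to one with gaps less than $\delta$. Assigning the test function $1$ to each inserted time gives (4) for the original tuple, and Lemma 5 applies. ∎

## C Proof that Integrability Cannot Be Omitted

*Proof of Theorem 4.* For $j\ge1$, put $I_j=(\frac1{j+1},\frac1j]$ and $A_j=I_j\times\mathbb R$. Define

$$
r(P,z)=\sum_{j\ge1}j\,\mathbf 1\{P(A_j)>\tfrac12\}\,\big(2\cdot\mathbf 1_{A_j}(z)-1\big).
$$

The $A_j$ are disjoint, so for each $P$ at most one summand is nonzero and $r(P,\cdot)$ is bounded. Its mean under $Q$ is at most $\sum_j j\,(2Q(A_j)-1)^+$, with equality when $P=Q$. Thus $r$ is proper. With $s_0$ as in (3), the rule $s=s_0+r$ is strictly proper and has finite expected scores.

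Take the deterministic processes $X_t=\min(t,\frac12)$ and $Y_t=t$. They are continuous and Markov, and their laws differ. For either $Z=X$ or $Z=Y$, the quantity $r(P^Z_{u,v},(Y_u,Y_v))$ is at least $-2$ everywhere, and it equals $j$ when $u\in I_j$ and $j\ge2$. Since $s_0$ is bounded and

$$
\sum_{j\ge2}j\,|I_j|=\sum_{j\ge2}\frac1{j+1}=\infty,
$$

both averaged scores are $+\infty$. ∎

## D Extension to Càdlàg Markov Processes

Zhang et al. also treat càdlàg processes on $[0,T)$, using a second recursive construction. In our proof it is enough to take the limit in Step 3 from the right. Left limits play no role.

**Theorem 7.** *Theorem 6 holds for right-continuous Markov processes on $[0,T)$, with $\nu$ a measure on $[0,T)^2$ satisfying the same assumptions.*

*Proof.* Steps 1 and 2 do not use continuity. Fix $t_1<\dots<t_n<T$ and bounded continuous $f_i$. For large $m$, the box $\prod_i[t_i,t_i+\frac1m)$ consists of increasing tuples in $[0,T)^n$ and has positive measure. By Step 2, it contains a tuple at which (4) holds. Letting $m\to\infty$, right-continuity and bounded convergence give (4) at $(t_1,\dots,t_n)$. Lemma 5 completes the proof. ∎
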